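# Generalization in Cooperative Multi-Agent Systems without a Common Estimate of Capabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Members of a new team rarely hold identical beliefs about what their teammates can do. For systems whose dynamics are linear in $d$-dimensional agent capabilities, Mahajan et al. (2022) proved that planning with an $\epsilon$-accurate estimate loses $O(Hd\epsilon)$ in normalized value, where $H$ is the effective horizon. Their theorem gives every agent the same estimate. We determine the best possible guarantee when each of $n$ agents has its own. With shared randomness and no communication, the minimax regret has order $\min\{1,\sqrt{H\epsilon}\,d^{3/4}\min(d,\ln n)^{1/4}\}$, so no bound linear in $\epsilon$ can hold. One broadcast bit restores the linear rate, and $\Theta(d)$ bits are necessary and sufficient to restore the original bound. We find the regret for every number of bits, up to absolute constants in all parameters. Finally, if rewards are only Lipschitz in the capabilities, one bit gives exactly the order $\epsilon\ln(1/\epsilon)$, and a second bit removes the logarithm.

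## 1 Introduction

Picture five strangers about to play a game of basketball together. During the warm-up, each forms an impression of who is quick and who can rebound. They must then set up either a zone or a man-to-man defence. If the two options are about equally good, a slightly wrong impression shared by everybody is harmless. Slightly *different* impressions can leave three players in one defence and two in the other.

Mahajan et al. (2022) call adaptation to new team compositions *combinatorial generalization*. Their Theorem 5 bounds the cost of misjudging capabilities, with noisy observation and imperfect communication as the motivation. It assumes a single estimate held by the whole team. Noise of these kinds will usually leave each agent with a different estimate, which raises three questions:

- **Q1:** How much of the guarantee survives when estimates are private?
- **Q2:** How much reliable communication recovers it?
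- **Q3:** Does linearity in the capabilities matter, or is Lipschitz dependence as good?

We answer each with matching upper and lower bounds. The lower bounds apply to arbitrary policies, however they are trained. For Q1 and Q2, the same environment is hardest at every accuracy and every message length. The one-bit upper bound uses a hierarchy of random roundings, in which the sender announces only the parity of a level at which rounding is safe.

## 2 Background and Formulation

### Linear capabilities

We use the model of Mahajan et al. (2022). An *environment* is a finite, fully observed multi-agent MDP with $n\ge2$ agents, initial distribution $\rho$ and discount $\gamma\in[\frac12,1)$. Put $H=1/(1-\gamma)$. Agent $k$ has a capability $c_k$ in the simplex $\Delta\subset\mathbb R^d$, where $d\ge3$, and a known influence weight $a_k\ge0$, with $\sum_ka_k=1$. Writing $w=\sum_ka_kc_k$, the dynamics are
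$$R_w(s)=\sum_{j=1}^dw_jr_j(s),\qquad P_w(s'\mid s,\mathbf u)=\sum_{j=1}^dw_jP_j(s'\mid s,\mathbf u). \tag{1}$$
Here $r_j(s)\in[0,1]$ and each $P_j$ is a transition kernel. Let $v^\pi(w)\in[0,1]$ be the expected discounted return of $\pi$ divided by $H$, and let $v^*(w)=\max_\pi v^\pi(w)$. Define
$$\kappa=Hd\epsilon .$$
In this notation, their Theorem 5 implies that the optimal policy for a common estimate, with every capability accurate to $\epsilon$ in $\|\cdot\|_\infty$, loses at most $3\kappa$.

### Private estimates

Now let each agent $i$ hold its own $\epsilon$-accurate estimate of $(c_1,\dots,c_n)$. Averaging with the influence weights gives $x_i\in\Delta$ with $\|x_i-w\|_\infty\le\epsilon$. Call such a tuple $(w,x_1,\dots,x_n)$ *admissible*. Every admissible tuple arises from a team whose members have equal capabilities, so it suffices to work with these tuples.

**Definition 1 ($b$-bit protocol).** The agents know the environment and $\epsilon$, and share a random seed $\omega$ containing all their coins. Agent 1, the *sender*, broadcasts $b\ge0$ bits computed from $(x_1,\omega)$. Each agent then follows a local, possibly history-dependent policy determined by its estimate, the message and $\omega$. The *regret* is the supremum, over admissible tuples, of $v^*(w)$ minus the expected normalized return.

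Let $\mathcal R_b$ be the infimum of the regret over $b$-bit protocols, in the worst case over environments with the given $n,d,\gamma$. The symbols $\lesssim,\gtrsim,\asymp$ hide only absolute constants.

## 3 Analysis

**Proofs are given in Appendix A.** We begin with the direct decentralized use of the existing bound.

**Proposition 1 (Planning from one's own estimate).** There is an environment in which, for every $\epsilon>0$, some admissible tuple has the following property. If each agent follows an optimal policy for its own estimate, the team earns $0$, although $v^*(w)\ge\frac14$.

Shared randomness repairs this only in part.

**Theorem 1 (Silent teams).** Let $\ell_0=\min\{d,\ln n\}$. For every $\epsilon>0$,
$$\mathcal R_0\asymp\min\Big\{1,\ \sqrt{\kappa}\,(d\ell_0)^{1/4}\Big\}.$$

The exponent of $\epsilon$ drops from $1$ to $\frac12$. The team size, which is absent from the common-estimate bound, also enters. We next allow a message.

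**Theorem 2 (Teams with a $b$-bit broadcast).** Let $b\ge1$, $\sigma=\min\{1,\kappa\sqrt d\}$ and $\ell_b=\min\{d,\ b+\ln(n/\sigma)\}$. For every $\epsilon>0$,
$$\mathcal R_b\asymp\min\Big\{1,\ \kappa\Big(1+\frac{\sqrt{d\ell_b}}{b}\Big)\Big\}.$$

Since $\min\{d,b\}\le\ell_b\le d$, we obtain the following.

**Corollary 2.1 (Recovering the common-estimate bound).** One bit gives regret $O(Hd^2\epsilon)$ for every team size. When $\kappa\le1/d$, regret $O(Hd\epsilon)$ is achievable in all environments if and only if $b=\Omega(d)$.

Mahajan et al. also consider Lipschitz rewards. Define $\mathcal R_b^{\rm Lip}$ like $\mathcal R_b$, over environments whose transitions do not depend on $w$ and whose rewards $R_w(s)\in[0,1]$ satisfy $|R_w(s)-R_{w'}(s)|\le\|w-w'\|_\infty$.

**Theorem 3 (Lipschitz rewards need a second bit).** Fix $d\ge3$. As $\epsilon\to0$, uniformly in $n$ and $\gamma$,
$$\mathcal R_1^{\rm Lip}=\Theta_d\big(\epsilon\ln(1/\epsilon)\big),\qquad \mathcal R_2^{\rm Lip}=O_d(\epsilon).$$

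Thus linear and Lipschitz dependence, which give the same rate in $\epsilon$ under a common estimate, are separated under private estimates.

## 4 Constructions

### 4.1 Environment

Let $m=\lfloor(d-1)/2\rfloor\ge d/4$. Each agent has action set $\{\pm1\}^m$. The states are:

- *start*, with reward $0$;
- *win* and *dead*, both absorbing, with rewards $1$ and $0$;
- one state for each $g\in\{\pm1\}^m$, with reward $\frac12$.

From *start*, the team moves to $g$ if every agent plays $g$, and to *dead* if any two agents differ. Later actions have no effect.

Label the first $2m$ capability components by $(j,\pm)$, for $j\le m$. The kernel $P_{(j,\pm)}$ sends state $g$ to *win* if $\pm g_j=1$, and to *dead* otherwise. The remaining kernels leave $g$ unchanged.

Put $\theta=1/(4Hm)$. For $y\in[-\theta,\theta]^m$, let $w(y)$ give weight $\theta\pm y_j$ to component $(j,\pm)$ and weight $1-2m\theta$ to component $d$. Then $\|w(y)-w(y')\|_\infty=\|y-y'\|_\infty$.

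### 4.2 Protocols

**Plans.** For a deterministic stationary joint policy $\pi$, formula (1) extends $v^\pi$ to
$$B=\{z\in\mathbb R^d:\|z\|_1\le1+\tfrac1{2H}\}$$
by $v^\pi(z)=(1-\gamma)\rho^\top(I-\gamma P^\pi_z)^{-1}R_z$. For $z\in B$, let $\pi_z$ maximize $v^\pi(z)$ over these policies, with ties broken in a fixed order. For $z\notin B$, let $\pi_z$ be a fixed *default* policy from the same class. An agent *adopts* a joint policy by executing its own component of it.

**Races.** Fix a confidence parameter $L\ge\ln2$ and put $\ell=\min\{d,L\}$. A *race with tolerance* $\tau\in(0,2\ell]$ is a unit-rate Poisson process on $\mathbb R^d\times(0,\infty)$, drawn from the seed. Its scale and kernel are
$$h=4\epsilon\sqrt{d\ell}/\tau,\qquad \phi(z)=(2h)^{-d}e^{-\|z\|_1/h}.$$
For an agent with estimate $x$, the point $(z,t)$ *finishes* at time $t/\phi(z-x)$. Let $T_1(x)\le T_2(x)$ be the first two finishing times. The *winner* $Z(x)$ is the location of the first finisher, and its *lead* is $\mu(x)=\ln(T_2(x)/T_1(x))$. Different races are independent.

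**No message.** The agents run one race, and agent $i$ adopts $\pi_{Z(x_i)}$.

**One bit: the ladder.** The agents run races $k=0,\dots,J-1$ with tolerances $\tau_k=2^{-k}/8$. Define
$$\Phi(x)=\max\Big\{0,\ \max_{0\le k<J}\big(k+1-2^k\mu_k(x)\big)\Big\}.$$
The sender's *level* is $\lceil\Phi(x_1)\rceil$, and it broadcasts the parity of this level. Agent $i$ takes the unique integer $k$ of that parity in $[\Phi(x_i)-\frac12,\ \Phi(x_i)+\frac32)$. It adopts $\pi_{Z_k(x_i)}$ if $0\le k<J$, and the default policy otherwise.

**$b$ bits.** The agents also run $2^b-2$ *fast* races with tolerance $b/8$. If some fast race has lead $\mu(x_1)>b/4$, the sender names the first such race, and agent $i$ adopts $\pi_{Z(x_i)}$ from that race. Otherwise the sender uses the two remaining messages for the ladder.

## 5 Discussion

The table shows the order of the worst-case regret when $\epsilon\to0$ with the other parameters fixed.

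| Information available to the team | Regret |
|---|---|
| Common estimate | $Hd\epsilon$ |
| Private estimates, each agent plans alone | $1$ |
| Private estimates, best silent protocol | $\sqrt{H\epsilon}\,d^{3/4}\min(d,\ln n)^{1/4}$ |
| Private estimates, $1\le b\le d$ bits | $Hd^2\epsilon/b$ |

A silent team must trade accuracy against agreement. Rounding at scale $h$ costs order $h$, and splits the team with probability of order $\epsilon/h$. With one bit, the sender can move the team to a coarser rounding whenever a split is possible. Level $k$ is needed with probability $O(2^{-k})$ and costs $O(2^k\epsilon)$, which suggests a logarithmic total. Theorem 3 shows that this logarithm is real for Lipschitz rewards. Under (1), the costs of successive levels telescope (Lemma 2).

These results concern information and do not bound computation. They assume that estimation errors do not depend on the seed. The hard environment has $2^m$ actions per agent.

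## 6 Related Work

**Model error and common knowledge.** The bounds of Mahajan et al. (2022) are simulation lemmas, and Lobel and Parr (2024) give the optimal simulation lemma for a single misspecified model. That small private differences can destroy coordination is classical (Rubinstein, 1989; Carlsson and van Damme, 1993). Schroeder de Witt et al. (2019) use correlated sampling to cope with noisy common knowledge. The closest formulation to ours is the noisy zero-shot coordination of Anwar et al. (2024), who give a reduction and training methods for agents with private noisy models. In multi-player bandits, Bubeck and Budzinski (2020) coordinate through shared randomness. Bubeck et al. (2021) use a tree of regions with thickened interfaces, an idea related to the ladder.

**Randomized rounding.** For two parties without communication, the factor $\sqrt d$ in the probability of disagreement is known from random partitions and replicability (Charikar et al., 1998; Kindler et al., 2008; Hopkins et al., 2024). Theorem 1 with $n=2$ is the counterpart of that factor for regret. Lemma 3 assembles known tools: Poisson couplings (Li and El Gamal, 2018; Angel and Spinka, 2019), exponential leads (Miller et al., 2013), and concentration of the log-likelihood ratio (Dwork et al., 2010). Random partitions at many scales go back to Bartal (1996). The logarithm in Theorem 3 is analogous to the lower bound of Alon et al. (1995) for approximating grids by trees.

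**Agreement with communication.** Davies et al. (2021) show that $O(d)$ bits let parties with nearby vectors agree on a nearby point, which corresponds to the endpoint $b\asymp d$ of Theorem 2. The factor $d/b$ parallels the trade-off between list size and accuracy in deterministic rounding (Vander Woude et al., 2023; see also Chen et al., 2026). Those lists must grow with the dimension (Dixon et al., 2023), so they do not give a one-bit protocol. Inequality (8) below is akin to lower bounds for agreement distillation (Canonne et al., 2015; Guruswami and Radhakrishnan, 2016). To our knowledge, the linear rate from one bit, the sharp joint dependence on $n$ and $b$, and the separation in Theorem 3 are new.

## 7 Conclusion and Future Work

We determined how far the capability-estimation bound of Mahajan et al. extends to agents with private estimates. Without communication, only a square-root guarantee survives. One bit restores its dependence on accuracy, and order $d$ bits restore its dependence on dimension. Interactive protocols, computationally efficient protocols and environments with few actions remain to be studied.

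## A Proofs

### A.1 Loss of a perturbed plan

For $x\in\Delta$ and $z\in\mathbb R^d$, let $\mathrm{loss}_x(z)=v^*(x)-v^{\pi_z}(x)\in[0,1]$.

**Lemma 1.** For every deterministic stationary $\pi$, the function $v^\pi$ is well defined on $B$, where its derivatives in direction $e$ satisfy
$$|\partial_ev^\pi|\le6H\|e\|_1,\qquad|\partial_e^2v^\pi|\le24H^2\|e\|_1^2 .$$
Moreover, $\mathrm{loss}_x(z)\le12H\|z-x\|_1$ for all $x\in\Delta$ and $z\in\mathbb R^d$.

*Proof.* Use the sup norm and its operator norm. On $B$ we have $\|\gamma P_z^\pi\|\le1-\frac1{2H}$, so $W=(I-\gamma P_z^\pi)^{-1}$ exists and $\|W\|\le2H$. Hence $u=(1-\gamma)WR_z$ has $\|u\|\le3$. Differentiating $u=(1-\gamma)R_z+\gamma P_z^\pi u$ gives
$$\partial_eu=W\big((1-\gamma)R_e+\gamma P_e^\pi u\big),\qquad\partial_e^2u=2\gamma WP_e^\pi\,\partial_eu .$$
Both derivative bounds follow from $\|R_e\|,\|P_e^\pi\|\le\|e\|_1$.

If $\|z-x\|_1\le\frac1{2H}$, then $z\in B$ and $v^{\pi_z}(z)\ge v^{\pi_x}(z)$. Applying the first derivative bound to both policies proves the last claim. Otherwise the claimed bound exceeds $1$. ∎

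**Lemma 2 (Losses are summable across scales).** For all $x\in\Delta$ and $e\in\mathbb R^d$,
$$\sum_{k\ge0}2^{-k}\,\mathrm{loss}_x(x+2^ke)\le100H\|e\|_1 .$$

*Proof.* Let $A=H\|e\|_1$, which we may assume is positive. The terms with $2^kA>\frac12$ contribute at most $4A$. If other terms exist, let their indices be $0,\dots,N$ and their sum be $\Sigma$. For $k\le N$ put
$$\pi_k=\pi_{x+2^ke},\qquad l_k=\mathrm{loss}_x(x+2^ke),\qquad g_k=\partial_ev^{\pi_k}(x).$$
Lemma 1 gives $|g_k|\le6A$ and $l_0\le12A$.

For $1\le k\le N$, the point $x+2^ke$ lies in $B$, and $\pi_k$ is at least as good there as $\pi_{k-1}$. Expand both values to first order at $x$. Each remainder is at most $12A^24^k$ in absolute value, so
$$2^{-k}(l_k-l_{k-1})\le g_k-g_{k-1}+24A^22^k .$$
Sum over $k=1,\dots,N$. The left side is at least $\Sigma/2-l_0$. The right side is at most $12A+24A^22^{N+1}\le36A$. Hence $\Sigma\le96A$. ∎

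### A.2 Agreement in a race

Let $\Lambda\in\mathbb R^d$ have independent standard Laplace coordinates, so that $\mathbb E\|\Lambda\|_1=d$.

**Lemma 3.** Consider a race with tolerance $\tau$ and scale $h$.

(a) $Z(x)$ has the law of $x+h\Lambda$. The lead $\mu(x)$ is exponential with mean $1$ and is independent of $Z(x)$.

(b) Let $\|x-y\|_\infty\le2\epsilon$. Outside an event of probability at most $8e^{-L}$, we have $|\mu(x)-\mu(y)|\le2\tau$, and $\mu(x)>2\tau$ implies $Z(x)=Z(y)$. If $L\ge d$, the exceptional event has probability $0$.

(c) If $L=\ln n$ and $\|x_i-x_1\|_\infty\le2\epsilon$ for all $i$, then $Z(x_1)=\dots=Z(x_n)$ with probability at least $1-2\tau$.

*Proof.* (a) By the mapping theorem, the pairs (location, finishing time) form a Poisson process with intensity $\phi(z-x)\,dz\,dt$. So the times form a unit-rate process, and the locations are i.i.d. with density $\phi(\cdot-x)$, independently of the times. The ratio $T_1/T_2$ is uniform on $(0,1)$.

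(b) Put $\beta=2\epsilon/h$, so that $\tau=2\beta\sqrt{d\ell}$. The condition $\tau\le2\ell$ gives $d\beta^2\le\ell$, and hence
$$\tfrac12d\beta^2+\beta\sqrt{2d\ell}\le\tau. \tag{2}$$
Let $D(z)=\ln\frac{\phi(z-x)}{\phi(z-y)}$. Under $\phi(\cdot-x)$, it is a sum of $d$ independent terms in $[-\beta,\beta]$. Each term has mean $e^{-a}+a-1\in[0,\beta^2/2]$, where $a=|x_j-y_j|/h$. If $L<d$, Hoeffding's inequality and (2) give $\Pr[|D|>\tau]\le2e^{-L}$. If $L\ge d$, then $|D|\le d\beta\le\tau$ always. By symmetry, the same bounds on $|D|$ hold under $\phi(\cdot-y)$.

So, outside the stated event, $|D|\le\tau$ at the first two finishers for $x$ and at the first two for $y$. The logarithms of a point's two finishing times differ by $D$. Therefore $|\ln T_j(x)-\ln T_j(y)|\le\tau$ for $j=1,2$, which gives the first claim. If the winners differ, then
$$\ln T_2(x)\le\ln T_1(y)+\tau\le\ln T_1(x)+2\tau,$$
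which gives the second.

(c) Let $\phi^-$ and $\phi^+$ be the pointwise minimum and maximum of the densities $\phi(\cdot-x_i)$. A point $(z,t)$ wins for every agent if no other point $(z',t')$ has $t'/\phi^+(z')\le t/\phi^-(z)$. There is at most one such point. By Mecke's formula, it exists with probability
$$\iint\exp\Big(-\frac{t\int\phi^+}{\phi^-(z)}\Big)\,dt\,dz=\frac{\int\phi^-}{\int\phi^+}.$$
Define $D_i$ as in (b) for the pair $(x_1,x_i)$. Under $\phi(\cdot-x_1)$,
$$\textstyle\int\phi^-=\mathbb E\,e^{-\max_iD_i},\qquad\int\phi^+=\mathbb E\,e^{\max_i(-D_i)}.$$
It suffices to show that these are at least $e^{-\tau}$ and at most $e^\tau$, respectively. This is immediate if $L\ge d$.

If $L<d$, Hoeffding's lemma gives $\mathbb E\max_iD_i\le\frac12d\beta^2+\beta\sqrt{2d\ln n}\le\tau$, and Jensen's inequality gives the first bound. For the second, take $q=\sqrt{2L/(d\beta^2)}\ge1$. Since $\mathbb ED_i\ge0$,
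$$\textstyle\int\phi^+\le\big(\sum_i\mathbb Ee^{-qD_i}\big)^{1/q}\le e^{L/q+qd\beta^2/2}=e^{\beta\sqrt{2dL}}\le e^\tau .\qquad∎$$

### A.3 Upper bounds in Theorems 1 and 2

Fix an admissible tuple, so that $\|x_i-x_1\|_\infty\le2\epsilon$. Let $\hat\pi$ be the policy adopted by the sender. Values lie in $[0,1]$ and $\|w-x_1\|_1\le d\epsilon$. By Lemma 1, the regret at this tuple is at most
$$12\kappa+\Pr[\text{some agent does not adopt }\hat\pi]+\mathbb E\big[v^*(x_1)-v^{\hat\pi}(x_1)\big]. \tag{3}$$

**No message.** Take $L=\ln n$ and $\tau=\sqrt\kappa\,(d\ell_0)^{1/4}$. We may assume $\tau\le1$. Then $\tau\le2\ell_0$ and $\kappa\le\tau$. By Lemmas 1 and 3, (3) is at most $12\kappa+2\tau+12Hdh$. Since $Hdh=4\tau$, this is at most $62\tau$.

**$b\ge1$ bits.** We may assume $b\le d$, since for $b>d$ the claim follows from the case $b=d$. Take
$$L=4\big(b+\ln(n/\sigma)\big),\qquad J=\lceil\log_2(1/\sigma)\rceil .$$
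Then $b\le\ell\le4\ell_b$, so all the tolerances are allowed.

*Agreement.* There are at most $2^b+J\le2^{b+1}/\sigma$ races. The conclusion of Lemma 3(b) therefore holds for all races and all pairs $(x_1,x_i)$, except with probability
$$8n\,2^{b+1}\sigma^{-1}e^{-L}\lesssim\sigma/b\le\kappa\sqrt d/b .$$
Suppose it holds. If the sender names a fast race, its lead exceeds twice its tolerance, so all agents find the same winner.

Otherwise the ladder is used. We have $|\Phi(x_i)-\Phi(x_1)|\le\frac14$, because $2^k\cdot2\tau_k=\frac14$ for every $k$. The sender's level $k$ lies in $[\Phi(x_1),\Phi(x_1)+1)$, so every agent decodes it correctly. If $k=J$, all agents adopt the default. If $k<J$, then
$$k\ge\Phi(x_1)\ge k+1-2^k\mu_k(x_1).$$
Thus $\mu_k(x_1)\ge2^{-k}>2\tau_k$, and again all agents find the same winner.

*Loss.* The sender chooses a race using only the leads at $x_1$. By Lemma 3(a), these are independent of the winners at $x_1$. A fast race has scale $32\epsilon\sqrt{d\ell}/b$. By Lemma 1, the expected loss given that a fast race is chosen is $\lesssim\kappa\sqrt{d\ell}/b$.

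The ladder is used with probability at most $\exp(-(2^b-2)e^{-b/4})\lesssim1/b$, and this event is independent of the ladder's races. Its level is at least $k\ge1$ only if $\mu_j(x_1)<(j-k+2)2^{-j}$ for some $j\ge k-1$. Hence
$$\Pr[\text{level}\ge k]\le\sum_{j\ge k-1}(j-k+2)2^{-j}=2^{3-k}. \tag{4}$$
The final bound is trivial for $k=0$. Race $k$ has scale $2^kh_0$, where $h_0=32\epsilon\sqrt{d\ell}$. By Lemma 2 with $e=h_0\Lambda$, the ladder's expected loss is at most
$$\sum_{k<J}2^{3-k}\,\mathbb E\,\mathrm{loss}_{x_1}(x_1+2^kh_0\Lambda)+2^{3-J}\le800Hdh_0+8\sigma\lesssim\kappa\sqrt{d\ell}.$$
Substituting into (3) gives $\mathcal R_b\lesssim\kappa(1+\sqrt{d\ell_b}/b)$. ∎

### A.4 Values in the hard environment

Consider the environment of Section 4.1 with true team $w(y)$. At each step, state $g$ is left with probability $q=2m\theta=\frac1{2H}$, and it moves to *win* with probability $q/2+\langle g,y\rangle$. Its normalized value $u$ solves
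$$u=\tfrac{1-\gamma}2+\gamma\big((1-q)u+\tfrac q2+\langle g,y\rangle\big).$$
So $u=\frac12+\Gamma\langle g,y\rangle$, where $\Gamma=\gamma H/(1+\gamma/2)\ge2H/5$. A unanimous team earns $\gamma u\ge0$, a divided team earns $0$, and $v^*(w(y))=\gamma(\frac12+\Gamma\|y\|_1)$. If $G$ is the sender's first action, the value lost, given all the first actions, is therefore at least
$$\max\Big\{\tfrac14\mathbf 1[\text{the team is divided}],\ \tfrac H5\big(\|y\|_1-\langle G,y\rangle\big)\Big\}. \tag{5}$$

**Proof of Proposition 1.** Let $y_0=\min\{\epsilon,\theta\}\,(1,\dots,1)$. Let the truth be $w(0)$. Give agent 1 the estimate $w(y_0)$ and all other agents $w(-y_0)$. Their optimal first actions are opposite, so the team moves to *dead*. ∎

### A.5 A counting inequality

For Sections A.5–A.7, fix a $b$-bit protocol with regret $\eta$ in this environment. We may assume $\eta\le2^{-10}$.

First give every agent the estimate $w(0)$, and let the truth be $w(y_0)$ or $w(-y_0)$ with equal probability. Then (5) gives $\eta\ge Hm\min\{\epsilon,\theta\}/5$. Since $Hm\theta/5=\frac1{20}>\eta$, it follows that
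$$\eta\ge Hm\epsilon/5\gtrsim\kappa. \tag{6}$$
Define
$$\varrho=\frac{256\,\eta}{Hm}\le\theta,\qquad\lambda_0=\frac{\epsilon}{64\varrho}=\frac{Hm\epsilon}{2^{14}\eta}\asymp\frac\kappa\eta .$$
By (6), $\lambda_0\le\frac1{64}$. Fix any $\lambda\in(0,\lambda_0]$.

**The input distribution.** Let $Y\in(2\mathbb Z)^m$ have independent coordinates with $\Pr[Y_j=k]=\tanh(\lambda)e^{-\lambda|k|}$ for even $k$. Let $\xi$ be uniform on $\{\pm1\}^m$ and independent of $Y$, and put $X=Y+\xi$. The coordinates of $X$ are odd, and Bayes' rule gives
$$\Pr[\xi=\zeta\mid X]=2^{-m}\,\frac{e^{\lambda\langle\zeta,\operatorname{sgn}X\rangle}}{\cosh^m\lambda}. \tag{7}$$
Given $X$, draw $\xi^2,\dots,\xi^n$ independently from (7), and put $Y^i=X-\xi^i$. All of this is independent of the seed. For each single $i$, the vector $\xi^i$ is then uniform and independent of $(Y^i,\omega)$.

Let $\psi$ multiply each coordinate by $64\lambda\varrho$ and clip it to $[-\varrho,\varrho]$. The truth and the sender's estimate are both $w(\psi(X))$. Agent $i\ge2$ receives $w(\psi(Y^i))$. This tuple is admissible because $64\lambda\varrho\le\epsilon$.

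The pair $(X,\omega)$ determines the message and $G$. Define
$$\alpha=\frac{\langle G,\operatorname{sgn}X\rangle}m,\qquad f_i=\Pr[\text{agent $i$'s first action is not }G\mid X,\omega]\quad(i\ge2).$$

**Lemma 4.** We have $\mathbb E\min\{1,\sum_if_i\}\le8\eta$, $\ \mathbb E\alpha\ge\frac78$, and $\Pr[\alpha\ge\frac12]\ge\frac34$.

*Proof.* Given $(X,\omega)$, the receivers act independently. The team is therefore divided with conditional probability
$$1-\prod_i(1-f_i)\ge\tfrac12\min\Big\{1,\sum_if_i\Big\}.$$
Now (5) gives the first claim.

Each value of $X_j$ has probability at most $\lambda$. At most $\frac1{32\lambda}$ odd integers have absolute value below $\frac1{64\lambda}$. So $|\psi(X)_j|=\varrho$ except with probability at most $\frac1{32}$. Each coordinate with $|\psi(X)_j|=\varrho$ and $G_j\ne\operatorname{sgn}X_j$ adds $2H\varrho/5$ to the second term of (5), and no coordinate adds a negative amount. The expected number of $j$ with $G_j\ne\operatorname{sgn}X_j$ is thus at most
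$$\frac m{32}+\frac{5\eta}{2H\varrho}\le\frac m{16}.$$
This gives the second claim, and Markov's inequality gives the third. ∎

For a threshold $t\in(0,m]$ and independent uniform signs $\zeta_1,\dots,\zeta_m$, define
$$p=\Pr\Big[\sum_j\zeta_j\ge t\Big],\qquad\nu=\mathbb E\Big[\sum_j\zeta_j\ \Big|\ \sum_j\zeta_j\ge t\Big]\ge t,\qquad Q=\Pr[\langle G,\xi\rangle\ge t\mid X,\omega].$$
The next lemma compares two facts. A receiver's action can correlate with its own noise only through the message, whereas an accurate sender's action must correlate with that noise.

**Lemma 5.**

(a) $\mathbb E(Q-f_i)_+\le2^bp$ for every $i\ge2$.

(b) $Q\ge p\exp(\lambda\nu\alpha-m\lambda^2/2)$.

(c) If $t=\frac12\sqrt{mk}$ for an integer $1\le k\le m$, then $p\ge24^{-k}$.

*Proof.* (a) Consider the event that $\langle G,\xi^i\rangle\ge t$ and agent $i$ plays $G$. Given $(X,\omega)$, its probability is at least $(Q-f_i)_+$. Given $(Y^i,\omega)$, agent $i$ has at most $2^b$ possible first actions, one per message. Each has inner product at least $t$ with $\xi^i$ with probability $p$. So the event has probability at most $2^bp$.

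(b) By (7),
$$Q=p\,(\cosh\lambda)^{-m}\,\mathbb E_\zeta\big[e^{\lambda\langle\zeta,\operatorname{sgn}X\rangle}\mid\langle G,\zeta\rangle\ge t\big].$$
By symmetry, the conditional mean of $\zeta$ is $\nu G/m$. Apply Jensen's inequality and $\cosh\lambda\le e^{\lambda^2/2}$.

(c) Split the signs into $k$ blocks, each of size at least $m/(2k)$. A block sum $S$ satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality gives $\Pr[S^2\ge\frac12\mathbb ES^2]\ge\frac1{12}$. By symmetry, $S\ge\sqrt{m/(4k)}$ with probability at least $\frac1{24}$. The blocks are independent, and the claim follows. ∎

### A.6 Lower bound for silent teams

Let $b=0$. Take
$$k=\min\{m,\lceil\log_{24}n\rceil\}\asymp\ell_0,\qquad t=\tfrac12\sqrt{mk},\qquad\lambda=\min\Big\{\lambda_0,\frac1{8\nu}\Big\}.$$
Note that $\nu$ does not depend on $\lambda$. Since $m\le4\nu^2$, we have $m\lambda^2/2\le\lambda\nu/4$. Lemma 5(b) gives
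$$Q\ge Q_0:=p\big(1+\lambda\nu(\alpha-\tfrac14)\big).$$
Here $Q_0\le2p$, and $\mathbb EQ_0\ge p(1+\lambda\nu/2)$ by Lemma 4. Also,
$$\min\{f_i,2p\}\ge\min\{f_i,Q_0\}\ge Q_0-(Q-f_i)_+ .$$
Lemma 5(a) therefore gives $\mathbb E\min\{f_i,2p\}\ge p\lambda\nu/2$.

Choose a set $I$ of $\min\{n-1,\lceil1/p\rceil\}$ receivers. Lemma 5(c) gives $p\ge1/(24n)$, so $\frac1{48}\le|I|p\le2$. In particular, $\sum_{i\in I}\min\{f_i,2p\}\le4$. By Lemma 4,
$$8\eta\ge\frac14\sum_{i\in I}\mathbb E\min\{f_i,2p\}\ge\frac{\lambda\nu}{384}\gtrsim\min\Big\{1,\ \frac\kappa\eta\sqrt{d\ell_0}\Big\}.$$
Hence $\eta\gtrsim\min\{1,\sqrt\kappa\,(d\ell_0)^{1/4}\}$, which completes the proof of Theorem 1. ∎

### A.7 Lower bound with a broadcast

Let $b\ge1$ and $\lambda=\lambda_0$. By Lemma 4 and Markov's inequality, the event
$$E=\Big\{\alpha\ge\tfrac12,\ \sum_if_i\le32\eta\Big\}$$
has probability at least $\frac12$. Suppose $Q\ge Q_*$ on $E$, for a number $Q_*$. Averaging Lemma 5(a) over the receivers gives
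$$Q_*\le2^{b+1}p+\frac{32\eta}{n-1}.$$
We apply this with two thresholds.

First take $t=\frac14m\tanh\lambda$, and put $\delta=e^{-t^2/(2m)}$. On $E$, the conditional law of $\langle G,\xi\rangle$ is that of a sum of $m$ independent signs with mean $\alpha m\tanh\lambda\ge2t$. Hoeffding's inequality gives $p\le\delta$, and $Q\ge1-\delta$ on $E$. So $1-\delta\le2^{b+1}\delta+\frac12$, and $\delta\ge2^{-b-3}$. Since $\tanh\lambda\ge\lambda/2$,
$$m\lambda^2\lesssim b. \tag{8}$$

Next take $t=\frac12\sqrt{mk}$, where
$$k=\min\Big\{m,\Big\lfloor\log_{24}\frac{n-1}{32\eta}\Big\rfloor\Big\}.$$
Because $\eta\le2^{-10}$, we have $k\ge1$ and $k\gtrsim\min\{d,\ln(n/\eta)\}$. Lemma 5(c) gives $p\ge32\eta/(n-1)$. Lemma 5(b) then yields
$$\exp(\lambda t/2-m\lambda^2/2)\le2^{b+1}+1 .$$
Together with (8), this gives $\lambda\sqrt{mk}\lesssim b$.

Recall that $\lambda\asymp\kappa/\eta$. Combining the last inequality with (6) and (8),
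$$\eta\gtrsim\kappa+\frac{\kappa\sqrt d}{b}\sqrt{b+\min\{d,\ln(n/\eta)\}}. \tag{9}$$

It remains to replace $\eta$ by $\sigma$ in the logarithm. If $\eta\le\sqrt\sigma$, then $\ln(n/\eta)\ge\frac12\ln(n/\sigma)$, and (9) suffices. Otherwise $\sigma=\kappa\sqrt d<1$, and
$$\eta>\sqrt\sigma\ge\sigma\sqrt{\ln(1/\sigma)}\ge\frac{\kappa\sqrt d}b\sqrt{\ln(1/\sigma)}.$$
Combine this with (9), using $\ell_b\le b+\min\{d,\ln n\}+\ln(1/\sigma)$. In both cases $\eta\gtrsim\kappa(1+\sqrt{d\ell_b}/b)$, which completes the proof of Theorem 2. ∎

### A.8 Lipschitz rewards

**Upper bounds.** Every $v^\pi$ is now $1$-Lipschitz in $\|\cdot\|_\infty$. Redefine $\pi_z$ as an optimal deterministic stationary policy at the Euclidean projection of $z$ onto $\Delta$. Then $\mathrm{loss}_x(z)\le2\|z-x\|_1$, and (3) holds with $2\epsilon$ in place of $12\kappa$.

Run the ladder with $L=d$ and $J=\lceil\log_2(1/\epsilon)\rceil$, so that $h_0=32d\epsilon$. By Lemma 3(b) and the argument in A.3, the agents agree almost surely. By (4), the regret is at most
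$$2\epsilon+\sum_{k<J}2^{3-k}\cdot2d\,2^kh_0+2^{3-J}\lesssim d^2\epsilon\ln(1/\epsilon).$$

With two bits, run two independent ladders. The sender names the ladder with the lower level, preferring the first in a tie, and gives that level's parity. This choice still depends only on the leads. The chosen level is at least $k$ with probability at most $4^{3-k}$. The sum is now geometric, and the regret is $\lesssim d^2\epsilon$.

**Lower bound.** Let $N=\lceil1/\epsilon\rceil$ and
$$\mathbb T=\{x\in\mathbb Z_{\ge0}^3:x_1+x_2+x_3=N\}.$$
In this proof, subscripts denote coordinates. A point $x\in\mathbb T$ represents the team $\bar x=(x/N,0,\dots,0)\in\Delta$.

Each agent's action set is $\mathbb T$, and the start state has reward $0$. A unanimous action $g$ leads to an absorbing state with reward $1-\|\bar g-w\|_\infty$. Any disagreement leads to an absorbing state with reward $0$.

Fix a one-bit protocol with regret $\eta$. Let $G(x)$ be the sender's first action when its estimate is $\bar x$, and put $\delta(x)=\|G(x)-x\|_\infty$. Let the truth and the sender's estimate be $\bar x$, and give all receivers $\bar y$, where $y\in\mathbb T$ and $\|x-y\|_\infty\le1$. This tuple is admissible. Since $\gamma\ge\frac12$, we get $\mathbb E\delta(x)\le2N\eta$, and the team is divided with probability at most $2\eta$.

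For a given seed, call $y$ *broken* if the team is divided for at least one such $x$. There are at most seven choices of $x$, so $\Pr[y\text{ is broken}]\le14\eta$.

Let $O=\{o\in\mathbb T:\min_jo_j\ge N/4\}$. For large $N$ we have $|O|\gtrsim|\mathbb T|$. For $o\in O$ and an integer $1\le t\le N/4$, consider the triangle
$$T(o,t)=\{x\in\mathbb T:x_j\ge o_j-t\text{ for }j=1,2,3\}.$$
It has at most $10t^2$ points, of which $9t$ lie on its boundary.

We claim that, for every seed, either $T(o,t)$ contains a broken point or some boundary point has $\delta(x)\ge t$. Suppose $\delta<t$ on the boundary. Colour $x$ by the least $j$ with $G(x)_j\ge o_j$. Such a $j$ exists because both vectors sum to $N$. No point on the side $x_j=o_j-t$ has colour $j$. By Sperner's lemma, some unit triangle has all three colours, so $G$ takes three distinct values on its vertices. Let $y$ be one of these vertices. A receiver holding $\bar y$ has at most two possible first actions, so $y$ is broken. This proves the claim.

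Taking probabilities,
$$1\le140\,t^2\eta+\sum_{x\in\partial T(o,t)}\Pr[\delta(x)\ge t].$$
Let $t\le t_*:=\min\{N/4,(280\eta)^{-1/2}\}$, and sum over $o\in O$. Each $x$ lies on $\partial T(o,t)$ for at most $9t$ centres $o$, so
$$\sum_{x\in\mathbb T}\Pr[\delta(x)\ge t]\ge\frac{|O|}{18t}.$$
Summing over the integers $1\le t\le t_*$ gives
$$2N\eta\,|\mathbb T|\ge\sum_{x\in\mathbb T}\mathbb E\delta(x)\ge\frac{|O|}{18}\ln t_* .$$
If $\eta\ge\sqrt\epsilon$, the desired bound already holds. Otherwise $\ln t_*\gtrsim\ln(1/\epsilon)$ for small $\epsilon$, and so $\eta\gtrsim\epsilon\ln(1/\epsilon)$. This completes the proof of Theorem 3. ∎
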